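# Squared-Overlap Lower Bounds for Causal Inference over Convex Hulls of Many Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to form a credal set is to take the convex hull of $m$ known observational laws, called domains. We ask how many samples from an unknown member of the hull are needed to estimate an adjusted causal mean. Treatment and outcome are binary, the covariate is finite, propensities are at least $\beta\le 1/4$, the accuracy $\varepsilon$ is small, and the confidence is fixed. Mai et al. [2026] prove the two-point lower bound $\Omega(1/(\beta\varepsilon^2))$. We show that the worst case over hulls can be much larger.

Let $\Lambda\ge1$ bound the covariate spread of the domains, with $\Lambda=1$ meaning no covariate shift. Put $k=\Lambda/(\beta\varepsilon)$ and fix $\gamma>0$. If $m\ge k^{2+\gamma}$, the worst-case sample complexity is $\Theta_\gamma(\Lambda\log m/(\beta^2\varepsilon^2))$. Overlap therefore enters squared, even without covariate shift. If $\Lambda\ge2$, the same rate holds for all $m\ge k^{1+\gamma}$, while for $m\le k$ the rate is $\Theta(1/(\beta\varepsilon^2)+m/(\beta\varepsilon\log m))$. The last upper bound holds for every convex credal set of dimension $m$ and overlap $\beta$, however many strata it has.

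**Keywords:** credal sets, causal inference, overlap, minimax lower bounds, multi-domain estimation, polynomial approximation

## 1 INTRODUCTION

The adjustment formula turns an observational distribution into the mean outcome under an intervention. When that distribution is uncertain, one can require only that it belong to a credal set, that is, a closed convex family of candidates [Walley, 1991]. Mai et al. [2026] study estimation in this model. They exhibit pairs of laws that require order $1/(\beta\varepsilon^2)$ samples at propensity $\beta$. They match this rate when there is no confounding or the propensity is known.

One source of credal sets in their paper is multi-domain estimation, where the target law lies in the convex hull of previously studied domains. The domains may have different propensities, so the target propensity is unknown. We determine how far the two-point bound can be raised for such hulls.

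One might expect the convex hull to add little. It leaves lower and upper expectations unchanged. Moreover, if the target equals one of the $m$ domains, then $O(1/(\beta\varepsilon^2)+\log m/(\beta\varepsilon))$ samples suffice. However, adjustment is nonlinear. A domain with mixture weight about $\beta$ can supply half of the treated units in a stratum, and so control its treated mean. Weak overlap thus has two costs: it makes treated observations rare, and it lets more domains influence the effect at once.

We make three contributions. Let $\Lambda$ be the covariate spread of Definition 1, let $k=\Lambda/(\beta\varepsilon)$, and assume $\beta\le1/4$ and $\varepsilon$ small. First, we construct hulls that require order
$$\frac{\Lambda\log m}{\beta^2\varepsilon^2}$$
samples, with constants depending on a fixed $\gamma>0$. Theorem 5 does so for every $\Lambda\ge1$ when $m\ge k^{2+\gamma}$. Theorem 6 uses parity constraints to reach $m\ge k^{1+\gamma}$ when $\Lambda\ge2$. Second, we prove upper bounds. Theorem 7 matches this rate. Theorem 9 applies to every credal set of dimension $m$, and gives the exact order for $\Lambda\ge2$ and $m\le k$. Third, in the many-domain regimes, Corollary 11 transfers the rate to treatment choice, with or without randomization.

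## 2 RELATED WORK

**Causal inference under credal uncertainty.** The model and the two-point bound are due to Mai et al. [2026], who leave unknown propensities open. With known propensity the effect is a linear functional, and two-point bounds are known to govern linear functionals on convex models [Donoho and Liu, 1991]. Our bounds cannot be obtained from two points (Remark 8).

**Adjustment with many strata.** Robins and Ritov [1997] showed that unknown propensities obstruct uniformly consistent estimation in large models. The closest results concern the unrestricted model on $K$ strata. Zeng et al. [2024] prove an error lower bound of order $K/(n\log n)+n^{-1/2}$ for $K\lesssim n\log n$, with a constant depending on overlap. Tan and Syrgkanis [2026] match it for each fixed overlap. Proposition 3 adapts the argument of Zeng et al. to hulls. Theorem 9 extends the upper bound to arbitrary convex models and makes its dependence on overlap sharp. For fixed $K$ the sample complexity is linear in $1/\beta$, in contrast with Theorems 5 and 6.

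**Mixtures of sources.** Targets that are mixtures of source distributions are studied in domain adaptation [Mansour et al., 2008]. The rate $\sqrt{\log m/n}$ is familiar from convex aggregation [Tsybakov, 2003], where a whole function is estimated. Here it is necessary for one scalar. Theorem 7 combines Maurey's sampling argument [Pisier, 1981], estimation by testing [Birgé, 1983, Le Cam, 1986], and the augmented weighting estimator [Robins et al., 1994].

**Functional estimation.** The second-moment calculation for sparse priors follows Ingster [1997]. Moment matching and unbiased estimation of approximating polynomials come from Lepski et al. [1999], Jiao et al. [2015], and Wu and Yang [2016]. Our parity priors are additive secret sharing. The weights in Theorem 9 are a regularized form of those of Lewis [1978].

## 3 PRELIMINARIES

**Variables and estimand.** Let $X,Y\in\{0,1\}$, and let $Z$ range over a finite set $\mathcal Z$ of any size. For a law $P$ write
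$$p_z=P(Z=z),\quad a_z=P(Z=z,X=1,Y=1),\quad b_z=P(Z=z,X=1,Y=0).$$
The law has *overlap* $\beta$ if $a_z+b_z\ge\beta p_z$ for all $z$. Overlap is *two-sided* if also $a_z+b_z\le(1-\beta)p_z$. As in Mai et al. [2026], $Z$ is a valid adjustment set in the target population. The mean of $Y$ under $\mathrm{do}(X=1)$ is then
$$\theta(P)=\sum_{z:\,p_z>0}p_z\,\frac{a_z}{a_z+b_z}.$$

**Credal sets.** A set of laws has overlap $\beta$ if all its members do. Its *dimension* is that of its linear span.

**Definition 1** (Domain Hull and Covariate Spread)**.** A hull of $m$ domains is a set $\mathcal P=\operatorname{conv}\{P_1,\dots,P_m\}$. Its covariate spread is $\sum_z\max_jP_j(Z=z)$.

The spread lies in $[1,m]$. It equals $1$ exactly when the domains share a covariate law. Overlap passes from the domains to their hull.

**Minimax estimation.** An estimator knows $\mathcal P$, sees $n$ independent samples from an unknown $P\in\mathcal P$, and may randomize. It is $(\varepsilon,\delta)$-correct if $\Pr(|\hat\theta-\theta(P)|>\varepsilon)\le\delta$ for every $P\in\mathcal P$. Let $n^*(\mathcal P)$ be the least $n$ admitting an $(\varepsilon,1/4)$-correct estimator. Let $n^*=n^*(m,\Lambda,\beta,\varepsilon)$ be its supremum over all finite $\mathcal Z$ and all hulls with at most $m$ domains, spread at most $\Lambda$, and overlap $\beta$.

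**Conventions.** Throughout,
$$m\ge2,\qquad \Lambda\ge1,\qquad 0<\beta\le\tfrac14,\qquad 0<\varepsilon\le\tfrac1{100},\qquad k=\frac{\Lambda}{\beta\varepsilon}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\gamma$ allows dependence on $\gamma$. We write $H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$.

## 4 SAMPLE COMPLEXITY LOWER BOUNDS FOR DOMAIN HULLS

### 4.1 A TWO-PRIOR TEMPLATE

We use the standard extension of Le Cam's method to mixtures.

**Lemma 2** (Two-Prior Template)**.** *Let $\pi_0,\pi_1$ be priors on $\mathcal P$ and let $\vartheta\in[0,1]$. Suppose that $\theta<\vartheta-\varepsilon$ under one prior and $\theta>\vartheta+\varepsilon$ under the other, each with probability at least $19/20$. If*
$$d_{TV}\Big(\int P^{n}\,d\pi_0,\int P^{n}\,d\pi_1\Big)\le\tfrac14,$$
*then $n^*(\mathcal P)>n$.*

*Proof.* Comparing a correct estimator with $\vartheta$ gives a test whose two error probabilities sum to at most $2(1/4+1/20)<3/4$. This sum is always at least $1-d_{TV}$. □

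### 4.2 FEW DOMAINS

**Proposition 3** (Few Domains)**.** *Always $n^*\ge c/(\beta\varepsilon^2)$. If $\Lambda\ge2$ and $m\le k$, then also*
$$n^*\ge \frac{c\,m}{\beta\varepsilon\log m}.$$

*Proof sketch.* Each domain adds treated successes to its own stratum. The mixture weights are drawn from two priors that share order $\log m$ moments. The spread constraint permits order $k$ such strata. See Appendix A.1. □

### 4.3 BLOCK HULLS

To use more than $k$ domains, we let many of them act on the same strata. Fix integers $B,r,L\ge1$, a mass $t\in(0,1]$, and a number $\vartheta\in[0,1]$. Let $\Xi$ be a finite set with the uniform measure. Let $\psi_{i\ell}:\Xi\to\{\pm1\}$, for $i\in[r]$ and $\ell\in[L]$, be orthonormal.

The strata are $\{\star\}\cup([B]\times\Xi)$. Call $\{u\}\times\Xi$ *region* $u$. Let $U_u$ be the uniform law on it, and let $\bar U=B^{-1}\sum_uU_u$. Put $\eta=0$ if $B\le1/(3\beta)$, and $\eta=3\beta$ otherwise. Domain $(u,i,\ell)$ is defined by
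$$p=(1-t)\delta_\star+t\big[(1-\eta)\bar U+\eta U_u\big],\qquad a=\beta t\,U_u\,(1+\psi_{i\ell}/2),\qquad b=\beta p.$$
The remaining mass of each stratum is untreated, with outcome $\mathrm{Bern}(\vartheta)$.

For functions $f=(f_u)_{u\in[B]}$ from $\Xi$ to $[-1,1]$, define a law $Q_f$ as follows. It has $p=(1-t)\delta_\star+t\bar U$, $b=\beta p$, $a_\star=0$, and $a=\beta p(1+f_u/2)$ on region $u$. Its untreated outcomes are again $\mathrm{Bern}(\vartheta)$.

**Lemma 4** (Block Hulls)**.** *The $BrL$ domains have two-sided overlap $\beta$ and spread at most $1+\eta tB$. For each labeling $x\in[L]^{B\times r}$, their hull contains $P_x:=Q_f$, where $f_u=r^{-1}\sum_i\psi_{i,x_{ui}}$. Moreover,*
$$\theta(Q_f)=\frac tB\sum_u\mathbb E\Big[1-\frac2{4+f_u}\Big].\tag{1}$$
*If $g$ vanishes on a set $S$ of regions and $f,f'$ agree with $g$ outside $S$, then*
$$\sum_\omega\frac{Q_f(\omega)Q_{f'}(\omega)}{Q_g(\omega)}=1+\frac wB\sum_{u\in S}\mathbb E[f_uf'_u],\qquad w=\frac{t\beta}4+\frac{t\beta^2}{4(1-2\beta)}\le\beta t.\tag{2}$$

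*Proof.* Domain $(u,i,\ell)$ has $p\ge3\beta tU_u$, so $a\le p/2$. This gives two-sided overlap. The spread is $1-\eta t+\eta tB$. Averaging the domains $(u,i,x_{ui})$ over $(u,i)$ gives $P_x$.

The treated mean of $Q_f$ on region $u$ is $(2+f_u)/(4+f_u)$, which gives (1). The left side of (2) equals $1+\sum(Q_f-Q_g)(Q_{f'}-Q_g)/Q_g$. In a stratum of a region in $S$, the law $Q_f$ moves mass $\beta pf_u/2$ from the untreated cells to the treated success cell. Their masses under $Q_g$ are $(1-2\beta)p$ and $\beta p$. Summing gives (2). □

### 4.4 SQUARED OVERLAP

**Theorem 5** (Squared Overlap at Every Spread)**.** *If $m\ge k^2$, then*
$$n^*\ge\frac{c\,\Lambda}{\beta^2\varepsilon^2}\log\Big(1+\frac m{k^2}\Big).$$
*For $\Lambda=1$, all domains in the hard hull have the uniform covariate law on the same set of at most $2m$ strata.*

*Proof sketch.* Take $B\asymp\Lambda/\beta$ and $r\asymp1/\varepsilon$. By the curvature in (1), every labeling lowers the effect by order $\varepsilon$ relative to $Q_0$. By (2), one sample carries information of order $\beta/(Br^2)$ about a given active label. A random labeling stays hidden until the accumulated information reaches $\log(1+m/k^2)$. See Appendix A.2. □

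This argument needs $m\gtrsim k^2$, because otherwise two random labelings share many labels. The next construction avoids that obstacle. Both of its priors are sparse, and they differ only in a parity constraint.

**Theorem 6** (Nearly Linear Number of Domains)**.** *For each $\gamma\in(0,1]$ there are $c_\gamma,\varepsilon_\gamma>0$ such that, if $\Lambda\ge2$, $\varepsilon\le\varepsilon_\gamma$ and $m\ge k^{1+\gamma}$, then*
$$n^*\ge\frac{c_\gamma\,\Lambda\log m}{\beta^2\varepsilon^2}.$$

*Proof sketch.* Use order $k$ regions of total mass about $\varepsilon$, with $r=O(1/\gamma)$ active labels in each. Labels are binary vectors. Within a region they sum to zero under one prior and to a nonzero vector under the other. The adjustment ratio detects this constraint through its top Fourier coefficient. The data reveal little about it, because any $r-1$ labels have the same law under both priors. See Appendix A.3. □

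## 5 MATCHING UPPER BOUNDS

**Theorem 7** (First-Order Achievability)**.** *Let $\mathcal P$ have overlap $\beta$, and let $0<\delta\le1/4$. A deterministic $(\varepsilon,\delta)$-correct estimator exists whenever*
$$n\ge C\Big(\frac{E}{\beta\varepsilon}+\frac{\log(1/\delta)}{\beta\varepsilon^2}\Big).$$
*Here one may take (i) $E=k\log m$ for a hull of $m$ domains with spread at most $\Lambda$; (ii) $E=m$ for a credal set of dimension at most $m$; and (iii) $E=\log m$ for a finite set of $m$ laws.*

*Proof sketch.* The augmented weighting estimator built from a pilot $\hat P$ has bias $O(H^2(P,\hat P)/\beta)$. Each case provides a pilot with $H^2\le c\beta\varepsilon$. See Appendix B.2. □

*Remark 8* (Role of convexity). By case (iii), no pair of laws with overlap $\beta$ needs more than $O(1/(\beta\varepsilon^2))$ samples. The bound of Mai et al. is thus the best that two points can give. Case (iii) also shows that the domains in Theorems 5 and 6 are much easier than their hull. Convexification multiplies the coefficient of $\log m$ by order $k$.

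The next theorem gains a logarithm over case (ii). It assumes no product structure. Each stratum may be so small that it is almost never observed.

**Theorem 9** (Dimension Replaces the Number of Strata)**.** *Every credal set $\mathcal P$ of dimension at most $m$ and overlap $\beta$ satisfies*
$$n^*(\mathcal P)\le C\Big(\frac1{\beta\varepsilon^2}+\frac m{\beta\varepsilon\log m}\Big).$$

*Proof sketch.* Project the cell counts onto the span of the model, with weights that limit the influence of any one observation. In each stratum, approximate the adjustment ratio by a polynomial of degree about $\log m$ and estimate it without bias. The approximation errors are controlled by leverage scores, which sum to at most $m$. The stratum estimates are dependent, but a spectral bound on their covariance makes the total variance small. See Appendices B.3 and B.4. □

**Corollary 10** (Sharp Rates)**.** *(a) If $\Lambda\ge2$ and $m\le k$, then*
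$$n^*\asymp\frac1{\beta\varepsilon^2}+\frac m{\beta\varepsilon\log m}.$$
*(b) Fix $\gamma\in(0,1]$. If $m\ge k^{2+\gamma}$, or if $\Lambda\ge2$, $\varepsilon\le\varepsilon_\gamma$ and $m\ge k^{1+\gamma}$, then*
$$n^*\asymp_\gamma\frac{\Lambda\log m}{\beta^2\varepsilon^2}.$$

*Proof.* Part (a) combines Proposition 3 and Theorem 9. Part (b) combines Theorems 5, 6 and 7(i). Here $k\ge1/\varepsilon$, and $m\ge k^{2+\gamma}$ implies $\log(m/k^2)\ge(\gamma/3)\log m$. □

## 6 MINIMAX REGRET FOR TREATMENT CHOICE

A decision rule uses the sample to choose between $\mathrm{do}(X=0)$ and $\mathrm{do}(X=1)$, with utility $Y$. Its regret at $P$ is its expected loss of utility relative to the better action.

**Corollary 11** (Sample Complexity of Treatment Choice)**.** *Assume the conditions of Corollary 10(b). Consider hulls with at most $m$ domains, spread at most $\Lambda$, and two-sided overlap $\beta$. Put $n_0=\Lambda\log m/(\beta^2\varepsilon^2)$. On some such hull, every randomized rule using $n\le c_\gamma n_0$ samples has worst-case regret at least $3\varepsilon/8$. On every such hull, a deterministic rule using $n\ge Cn_0$ samples has worst-case regret at most $4\varepsilon$.*

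*Proof.* In the hulls of Theorems 5 and 6, set the untreated mean $\vartheta$ equal to the threshold separating the two priors. This changes neither (1) nor (2). The priors then favor opposite actions, surely and by more than $\varepsilon$. Under one of them the rule errs with probability at least $3/8$.

For the upper bound, apply Theorem 7(i) to each arm with $\delta=\varepsilon$, and choose the arm with the larger estimate. The regret is at most $2\varepsilon+2\delta$. The sample size suffices because $m\ge1/\varepsilon$. □

## 7 DISCUSSION

**Tightness.** In the regimes of Corollary 10(b), the two-point bound can be raised by a factor of order $\Lambda\log m/\beta$, and by no more. Two ranges are not fully resolved. For $\Lambda\ge2$ and $k<m=k^{1+o(1)}$, our bounds leave a gap of at most order $\log^2m$. For $\Lambda<2$, we do not determine the rate in general below $m=k^{2+\gamma}$.

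**Scope.** The lower bounds concern the worst hull, and particular hulls may be easier. They hold although the domains are known exactly. If the domain label is itself a hidden confounder in the target population, the estimation results apply to the adjusted mean $\theta$, which need not then be causal.

**Computation.** The upper bounds count samples only. We have not optimized constants, and we do not claim that the estimators run in polynomial time.

## 8 CONCLUSION

Over convex hulls of sufficiently many domains, the worst-case cost of overlap is $1/\beta^2$, even when all domains share a covariate law. With covariate spread $\Lambda\ge2$, the rate changes near $m=\Lambda/(\beta\varepsilon)$. Below this point it is governed by $m/\log m$. Polynomially above it, the rate is governed by $\log m$, the spread, and the square of the overlap.

## A FULL PROOFS OF THE LOWER BOUNDS

### A.1 PROOF OF PROPOSITION 3

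The first bound is that of Mai et al. Take one stratum with propensity $\beta$ and treated mean $1/2\pm2\varepsilon$. The KL divergence is $O(\beta\varepsilon^2)$, so Pinsker's inequality and Lemma 2 apply. This also proves the second bound for bounded $m$. We may therefore assume that $B=\lfloor m/200\rfloor$ exceeds a large absolute constant.

**Step 1: The hull.** Let $t=50\varepsilon$. In the base domain $P_0$, each stratum $u\in[B]$ has $(p_u,a_u,b_u)=(t/B,0,\beta t/B)$, and its untreated units have $Y=0$. A further stratum $\star$, of mass $1-t$, consists of treated successes. Domain $u$ moves mass $2\beta t$ from $\star$ to the treated success cell of $u$. The spread is $1+2\beta tB\le1+\Lambda/2\le\Lambda$.

For $y\in[0,\infty)^B$ with $\sum_uy_u\le2B$, let $P_y$ give weight $y_u/(2B)$ to domain $u$ and the rest to $P_0$. Then
$$\theta(P_y)=1-t+\frac{(1-\beta)t}B\sum_u\frac{y_u}{1+y_u}.\tag{3}$$

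**Step 2: The priors.** Let $D=\lceil\log_2(100B)\rceil$ and $I=[1,1+100D^2]$. Suppose a polynomial $g$ of degree at most $D$ were within $1/16$ of $1/(1+y)$ on $I$. Then $g(1)-g(3)\ge1/8$. This contradicts Markov's polynomial inequality, which gives $\|g'\|_\infty\le2D^2\|g\|_\infty/|I|\le1/50$.

By Hahn–Banach duality, there are thus probability measures $\mu_0,\mu_1$ on $I$ that have equal moments up to order $D$ and whose means of $1/(1+y)$ differ by at least $1/8$. Let $\pi_j(dy)=y^{-1}\mu_j(dy)$, with the remaining mass at $0$. These laws have mean $1$ and equal moments up to order $D$. Their means of $y/(1+y)$ differ by at least $1/8$.

Draw the $y_u$ independently from $\pi_j$, and use $P_0$ if $\sum_uy_u>2B$. By Hoeffding's inequality, any $B-1$ independent coordinates, each drawn from either law, satisfy
$$\Pr\Big(\sum y_u>2B-101D^2\Big)\le e^{-cB/D^4}\le\frac1{100B}.\tag{4}$$
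The two means of the right side of (3) differ by more than $4\varepsilon$. Its standard deviation is at most $t/\sqrt B$. Chebyshev's inequality and (4) give the separation required in Lemma 2.

**Step 3: Indistinguishability.** Switch the coordinates from $\pi_0$ to $\pi_1$ one at a time, conditioning on the others. Outside the event in (4), $P_y^n$ is a polynomial in the switched coordinate. Its $j$th coefficient has $\ell_1$ norm at most $\binom nj(2\beta t/B)^j$. The terms with $j\le D$ cancel. The switch therefore costs total variation at most
$$\sum_{j>D}\frac{\lambda^j}{j!},\qquad\lambda=\frac{202D^2n\beta t}B.$$
If $\lambda\le D/(2e)$, this is at most $2^{-D}\le1/(100B)$. All switches together, including the exceptional events, cost at most $1/50$. Lemma 2 gives $n^*\ge cB/(\beta tD)$. □

### A.2 PROOF OF THEOREM 5

**Step 1: Parameters.** Take $t=1$ and
$$B=\Big\lfloor\frac{\max\{1,\Lambda-1\}}{3\beta}\Big\rfloor,\qquad r=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor,\qquad L=\Big\lfloor\frac{m-1}{Br}\Big\rfloor.$$
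Then $B\ge\Lambda/(12\beta)$, $r\ge1/(200\varepsilon)$ and $Br\le k/300$. Since $m\ge k^2$, we have $L\ge m/(2Br)$, and hence $Br/L\le k^2/(10m)$.

Let $\Xi=\mathbb F_2^d$ with $rL<2^d\le2rL$. Let the $\psi_{i\ell}$ be distinct nontrivial characters. Add $Q_0$ to the domains of Lemma 4. Its covariate law is an average of theirs, so the spread remains at most $\Lambda$. There are at most $m$ domains and $2m$ nonempty strata. If $\Lambda=1$, then $\eta=0$ and every covariate law is $\bar U$.

**Step 2: Separation.** For every labeling, $\mathbb Ef_u=0$ and $\mathbb Ef_u^2=1/r$. Substituting
$$\frac2{4+f}=\frac12-\frac f8+\frac{f^2}{8(4+f)}$$
into (1) gives $\theta(Q_0)-\theta(P_x)\ge1/(40r)\ge2.5\varepsilon$.

**Step 3: Indistinguishability.** Let $x,x'$ be independent uniform labelings. Their number $J$ of agreeing positions is $\mathrm{Bin}(Br,1/L)$. Put $\kappa=n\beta/(Br^2)$. By (2),
$$1+\chi^2\big(\mathbb E_xP_x^n\,\|\,Q_0^n\big)=\mathbb E\Big(1+\frac{wJ}{Br^2}\Big)^n\le\mathbb Ee^{\kappa J}\le\exp\Big(\frac{Br}L(e^\kappa-1)\Big).$$
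If $\kappa\le\log(1+m/k^2)$, this is at most $e^{1/10}$. The total variation distance is then below $1/4$. Lemma 2 gives $n^*\ge(Br^2/\beta)\log(1+m/k^2)$. □

### A.3 PROOF OF THEOREM 6

**Step 1: Parameters.** Put
$$r=\lceil2+16/\gamma\rceil,\qquad t=8(4e)^r\varepsilon,\qquad B=\Big\lfloor\frac{\Lambda-1}{3\beta t}\Big\rfloor.$$
Let $L=2^d$ be the largest power of two not exceeding $m/k$. Choose $\varepsilon_\gamma$ so that $t\le1$ and $k^{\gamma/2}\ge16$. Then $B\asymp_\gamma k$, $Br\le k$ and
$$L\ge\sqrt{m/k}\ge\max\{k^{\gamma/2},m^{\gamma/4}\}.$$
The block hull has at most $m$ domains and spread at most $\Lambda$.

Identify labels with $\mathbb F_2^d$, and set
$$\Xi=\mathbb F_2^d\times\Big\{\sigma\in\{\pm1\}^r:\prod_i\sigma_i=1\Big\},\qquad\psi_{i\ell}(\xi,\sigma)=\sigma_i(-1)^{\xi\cdot\ell}.$$
These functions are orthonormal because $r\ge3$. For $v\in\mathbb F_2^d$, let $\mu_v$ be uniform on the $r$-tuples of labels with sum $v$. Fix $v\ne0$. One prior labels the regions independently from $\mu_0$, and the other from $\mu_v$.

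**Step 2: Separation.** Fix the labels $x_1,\dots,x_r$ of a region, and let $S_i=\psi_{i,x_i}$. Given $\xi$, the vector $S$ is uniform among sign vectors with product $(-1)^{\xi\cdot\sum_ix_i}$. If the labels sum to $v$, then $S$ is uniform on the cube. If they sum to $0$, its density with respect to the uniform law is $1+\prod_iS_i$.

By (1), $\theta$ is constant under each prior. With $S$ uniform on the cube, the two values differ by
$$t\,\Big|\mathbb E\frac{2\prod_iS_i}{4+r^{-1}\sum_iS_i}\Big|=2t\int_0^\infty e^{-4y}\sinh^r(y/r)\,dy\ge\frac{2t\,r!}{r^r4^{r+1}}\ge\frac t{2(4e)^r}=4\varepsilon.$$

**Step 3: One region.** Fix the labels outside region $u$. Let $Q_g$ use these labels and have $g_u=0$. For a labeling $x$ of region $u$, let $\mathcal L_x$ be the resulting $n$-sample likelihood ratio with respect to $Q_g^n$. By (2), the inner products in $L_2(Q_g^n)$ are
$$\langle\mathcal L_x,\mathcal L_{x'}\rangle=\varphi\Big(\sum_i\mathbf 1\{x_i=x_i'\}\Big),\qquad\varphi(j)=\Big(1+\frac{wj}{Br^2}\Big)^n.$$
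Expand this as $\sum_{A\subseteq[r]}\alpha_A\prod_{i\in A}\mathbf 1\{x_i=x_i'\}$. Inclusion–exclusion gives $|\alpha_{[r]}|\le2^re^{\kappa r}$, where $\kappa=n\beta t/(Br^2)$.

Integrate against $(\mu_0-\mu_v)^{\otimes2}$. Every term with $A\ne[r]$ vanishes, since $\mu_0$ and $\mu_v$ have the same marginal on $A$. Hence
$$\Big\|\int\mathcal L_x\,d(\mu_0-\mu_v)\Big\|_2^2=2L^{1-r}\alpha_{[r]}\le2^{r+1}e^{\kappa r}L^{1-r}.$$
If $\kappa\le\frac14\log L$, this is at most $2L^{1-r/2}$, because $L\ge16$. Switching one region from $\mu_0$ to $\mu_v$ then costs total variation at most $L^{-(r-2)/4}\le k^{-2}$.

**Step 4: All regions.** Average over the other labels and sum over the $B\le k$ switches. The total is at most $1/k<1/4$. Lemma 2 gives
$$n^*\ge\frac{Br^2\log L}{4\beta t}\ge\frac{c_\gamma k\log m}{\beta\varepsilon}.\qquad\square$$

## B FULL PROOFS OF THE UPPER BOUNDS

### B.1 TWO AUXILIARY LEMMAS

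We use the following testing theorem [Le Cam, 1986, Chapter 16]. If two convex sets of laws are at Hellinger distance at least $d$, some test on $n$ observations has both error probabilities at most $e^{-nd^2/2}$, uniformly over the sets. Rounding the test makes it deterministic and at most doubles its errors.

**Lemma 12** (Pilot Estimator)**.** *Let $\eta>0$. In the three cases of Theorem 7, let $E_\eta$ be $\lceil4\Lambda/\eta^2\rceil\log m$, $m$, and $\log m$, respectively. If $n\eta^2\ge C(E_\eta+\log(1/\delta))$, a deterministic estimator $\hat P\in\mathcal P$ satisfies $H(\hat P,P)\le5\eta$ with probability at least $1-\delta$.*

*Proof.* Let $S\subseteq\mathcal P$ be a finite $\eta$-net. For each pair in $S$ at distance $d\ge4\eta$, test between the Hellinger balls of radius $d/4$ around its members. These balls are convex. Output a member that loses no test, or any member if there is none.

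Let $Q\in S$ be within $\eta$ of $P$. If $Q$ loses no test, the output is within $4\eta$ of $Q$. The failure probability is thus at most
$$2\sum_{R\in S:\,H(R,Q)\ge4\eta}e^{-nH^2(R,Q)/8}.\tag{5}$$

In case (iii), take $S=\mathcal P$.

In case (i), let $S$ consist of the at most $m^J$ averages of $J=\lceil4\Lambda/\eta^2\rceil$ domains. Let $\bar P$ average $J$ domains drawn independently from the mixture weights of $P$. Then
$$\mathbb EH^2(\bar P,P)\le\sum_{\omega:P(\omega)>0}\frac{\operatorname{Var}\bar P(\omega)}{P(\omega)}\le\frac1J\sum_\omega\max_jP_j(\omega)\le\frac{4\Lambda}J.$$
So $S$ is an $\eta$-net.

In case (ii), let $S$ be a maximal $\eta$-separated set. Let $A$ be the convex set of members of $\mathcal P$ within $j\eta$ of $Q$, and let $\lambda=1/(25j^2)$. For $R\in S\cap A$, convexity of $H^2$ puts $(1-\lambda)R+\lambda A$ within $2\eta/5$ of $R$. These subsets of $A$ are therefore disjoint. Comparing volumes in the affine hull of $A$ gives $|S\cap A|\le(25j^2)^m$.

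In each case (5) is at most $\delta$. □

We next write the estimand as a sum of homogeneous terms. Let $|\cdot|$ be the Euclidean norm. Define
$$s(v)=v_2+v_3,\qquad\mathcal K=\{v\in[0,\infty)^3:v_1\le s(v)\},\qquad G(v)=\frac{v_1v_2}{s(v)},$$
with $G(0)=0$ and $\nabla G(0)=0$. Put $v_z(P)=(\beta p_z,a_z,b_z)$. Under overlap, $v_z(P)\in\mathcal K$ and
$$\beta\,\theta(P)=\sum_zG(v_z(P)).$$
Let $h^2(v,w)=\sum_i(\sqrt{v_i}-\sqrt{w_i})^2$. Marginalization contracts $H$, so $\sum_zh^2(v_z(P),v_z(Q))\le2H^2(P,Q)$.

**Lemma 13** (Linearization)**.** *For $v,w\in\mathcal K$ and $h=h(v,w)$,*
$$|G(v)-\nabla G(w)\cdot v|\le Ch^2,\qquad|v|\,|\nabla G(v)-\nabla G(w)|^2\le Ch^2,$$
$$\sum_iv_i\,(\partial_iG(w))^2\le4v_1+Ch^2.$$

*Proof.* On $\mathcal K\setminus\{0\}$ we have $s(v)\asymp|v|$ and $\nabla G=(v_2/s,\ v_1v_3/s^2,\ -v_1v_2/s^2)$. These entries are bounded by $1$ in absolute value. The Hessian is $O(1/|v|)$, and $\nabla G(v)\cdot v=G(v)$. Also $|v-w|^2\le2(|v|+|w|)h^2$.

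If $|v-w|\ge|v|/2$, then $|v|\le20h^2$, and the first two left sides are $O(|v|)$. Otherwise, Taylor's theorem on the segment from $w$ to $v$ bounds them by $C|v-w|^2/|v|\le Ch^2$. The third bound follows from the second and from $\sum_iv_i(\partial_iG(v))^2\le v_1+v_1^2/s\le2v_1$. □

### B.2 PROOF OF THEOREM 7

Use half of the sample and Lemma 12 to obtain $H^2(\hat P,P)\le c\beta\varepsilon$ with probability at least $1-\delta/2$. Let $\mathbb P$ be the empirical law of the other half, and set
$$\hat\theta=\beta^{-1}\sum_z\nabla G(v_z(\hat P))\cdot v_z(\mathbb P).$$
Given a successful pilot, this is an average of independent terms bounded by $2/\beta$. By Lemma 13, its bias is at most $CH^2/\beta\le\varepsilon/2$. The second moment of each term is at most $C(1/\beta+H^2/\beta^2)\le C/\beta$. Bernstein's inequality completes the proof. □

### B.3 LOCAL POLYNOMIALS

The next lemma approximates $G$ using an estimated center $\bar v$ and an estimated scale $T$. It also controls the approximation when these estimates are poor.

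**Lemma 14** (Local Approximation)**.** *For $\bar v\in\mathbb R^3$, $T>0$ and an integer $D\ge2$, there is a real polynomial $g$ of degree at most $D+1$ with the following properties. For any $v\in\mathcal K$ and $\tau>0$, put*
$$\xi=\max\Big\{\frac\tau T,\frac T\tau,\frac{|\bar v-v|}\tau\Big\},\qquad\Delta=\frac{\tau^2}{|v|+\tau}.$$
*(i) If $\xi\le2$, then $|g(v)-G(v)|\le C\Delta/D^2$.*

*(ii) For all $\zeta\in\mathbb C^3$ with $|\zeta|\le\tau$,*
$$|g(v+\zeta)-G(v)-\nabla G(v)\cdot\zeta|\le(2\xi)^{CD}\Delta.$$

*Proof.* Write $\bar s=s(\bar v)$ and $S=200T$. Let $\mathsf T_D$ be the Chebyshev polynomial. Set $g=G\cdot(1-\phi\circ s)$, where
$$\phi(s)=\begin{cases}(1-s/\bar s)^D,&\bar s>100T,\\[4pt]\dfrac{1-\mathsf T_D(1-2s/S)}{2D^2s/S},&\bar s\le100T.\end{cases}$$
In both cases $\phi$ is a polynomial with $\phi(0)=1$. Thus $g$ is a polynomial of degree at most $D+1$.

(i) Here $|s(v)-\bar s|\le6T$ and $G(v)\le s(v)$. In the first case the error is at most $s(v)(6T/\bar s)^D\le C2^{-D}T^2/\bar s\le C\Delta/D^2$. In the second case $s(v)\in[0,S]$, where $s|\phi(s)|\le S/D^2$. The error is then at most $S/D^2$, and $T\le C\Delta$.

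(ii) Put $w=v+\zeta$. Suppose first that $s(v)\ge200\xi\tau$. Then $\bar s\ge0.99\,s(v)>100T$, $|s(w)-\bar s|\le4\xi\tau$, and $|s(w)|\ge s(v)/2$. Hence
$$|g(w)-G(w)|\le Cs(v)(4\xi\tau/\bar s)^D\le C\xi^2\Delta.$$
The Taylor remainder of $G$ is at most $C\tau^2/s(v)\le C\Delta$.

Now suppose that $s(v)<200\xi\tau$. Then $|v|,|w|\le C\xi\tau\le C\xi^2T$ and $\tau\le C\xi\Delta$. For either choice of $\phi$, the function $T(1-\phi(s))/s$ is a polynomial in $s/T$ of degree less than $D$. The absolute values of its coefficients sum to at most $C^D$. Thus $|g(w)|\le(2\xi)^{CD}\tau$. The other two terms are at most $C\xi\tau$. □

### B.4 PROOF OF THEOREM 9

Theorem 7(ii) covers bounded $m$, so assume that $m$ exceeds a large absolute constant. Put $M=\log m$. Discard the strata that have zero mass throughout $\mathcal P$. For matrices, $\|\cdot\|$ is the operator norm.

**Step 1: Reduction to Poisson counts.** Let $\nu=(nv_z(P))_z$. It lies in the known subspace $V\subseteq\mathbb R^{\mathcal Z\times3}$ spanned by such vectors, and $\dim V\le m$.

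With $Cn$ samples we can, except with probability $0.01$, generate independent vectors $N^{(1)},N^{(2)},N^{(3)}$ with independent Poisson coordinates of mean $\nu$. For each vector, one batch of Poisson$(n)$ size supplies coordinates 2 and 3. A second batch, thinned with retention probability $\beta$, supplies coordinate 1.

From $n$ further samples, Lemma 12 gives $\hat\nu=(nv_z(\hat P))_z$. Writing $h_z=h(\nu_z,\hat\nu_z)$, we have $\sum_zh_z^2\le Cm$ with probability at least $0.99$. Condition on such a pilot. Note that $|\nu_z|\le2|\hat\nu_z|+2h_z^2$, and likewise with $\nu$ and $\hat\nu$ exchanged.

It suffices to estimate $F=\sum_zG(\nu_z)=\beta n\theta(P)$ within $C(m/M+\sqrt{\beta n})$.

**Step 2: Weights.** For positive weights $q$, put $\|u\|_q^2=\sum_z|u_z|^2/q_z$. Let the columns of $A$ form an orthonormal basis of $V$ in this norm, and let $A_z$ be its three rows at $z$. Then $\sum_zA_z^\top A_z/q_z=I$. The projection onto $V$ and the leverage scores are
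$$(\Pi u)_z=A_z\sum_wA_w^\top u_w/q_w,\qquad\sigma_z(q)=\|A_z\|_F^2/q_z.$$
The scores are positive, sum to $\dim V$, and depend continuously on $q$. Given a positive vector $q^0$ and $\alpha>0$, Brouwer's theorem applied to $\sigma\mapsto\sigma(q^0+\alpha\sigma)$ yields weights with $q=q^0+\alpha\sigma(q)$.

First choose $q'$, with scores $\sigma'$ and projection $\Pi'$, such that
$$q_z'=|\hat\nu_z|+|\mathcal Z|^{-1}+\sigma_z'.$$
Put $\tilde\nu=\Pi'N^{(1)}$ and $r=\tilde\nu-\nu$. Then
$$\mathbb E\|r\|_{q'}^2\le\sum_z|\nu_z|\sigma_z'/q_z'\le2\sum_z(\sigma_z'+h_z^2)\le Cm.$$
By Markov's inequality, $\|r\|_{q'}^2\le Cm$ with probability at least $0.99$. Condition on such an $N^{(1)}$.

Next choose $q$, with scores $\sigma$, such that
$$q_z=q_z'+|\tilde\nu_z|+M\sigma_z.$$
From now on $A$ and $\Pi$ refer to $q$. We have $|\nu_z|\le q_z+|r_z|$ and $\|r\|_q^2\le Cm$. Set
$$\rho_z=4h_z^2+2|\mathcal Z|^{-1}+2\sigma_z'+|r_z|^2/q_z'+M\sigma_z.$$
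Since $|r_z|\le q_z'+|r_z|^2/q_z'$, we obtain
$$q_z\le5|\nu_z|+\rho_z,\qquad\sum_z\rho_z\le CmM.\tag{6}$$

**Step 3: Covariance of the projected counts.** For a fresh count vector $N$, the cross-covariance of $(\Pi N)_z$ and $(\Pi N)_w$ is
$$\Gamma_{zw}=A_z\Sigma A_w^\top,\qquad\Sigma=\sum_zA_z^\top\operatorname{diag}(\nu_z)A_z/q_z^2.$$
For a unit vector $\alpha$, put $x_z=|A_z\alpha|^2/q_z$. Then $\sum_zx_z=1$ and $x_z\le\sigma_z\le q_z$. Therefore
$$\alpha^\top\Sigma\alpha\le\sum_zx_z\Big(1+\frac{|r_z|}{q_z}\Big)\le1+\|r\|_q\Big(\sum_z\frac{x_z^2}{q_z}\Big)^{1/2}\le C\sqrt m.$$
The same calculation with $\sigma_z$ in place of $x_z$ gives $\operatorname{tr}\Sigma\le Cm$. Consequently,
$$\|\Sigma\|\le C\sqrt m,\qquad\sum_z\frac{\operatorname{tr}\Gamma_{zz}}{q_z}\le Cm,\qquad\sum_{z,w}\frac{\|\Gamma_{zw}\|_F^2}{q_zq_w}=\|\Sigma\|_F^2\le Cm^{3/2}.\tag{7}$$

Define
$$\tau_z^2=M(\operatorname{tr}\Gamma_{zz}+q_z\sigma_z),\qquad\lambda_z=|\nu_z|+\tau_z,\qquad\Delta_z=\tau_z^2/\lambda_z.$$
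Cauchy–Schwarz gives $\|\Gamma_{zw}\|\le\tau_z\tau_w/M$. We claim that
$$\sum_z\Delta_z\le CmM,\qquad\sum_{z,w}\frac{\|\Gamma_{zw}\|^2}{\lambda_z\lambda_w}\le Cm^{1.9}.\tag{8}$$
If $q_z\le10|\nu_z|$, then $\Delta_z\le10\tau_z^2/q_z$. Otherwise $q_z\le2\rho_z$ by (6), so $\Delta_z\le\tau_z\le\tau_z^2/q_z+2\rho_z$. Summing and using (6) and (7) proves the first bound.

For the second, let $\mathcal B=\{z:q_z>m^{0.1}\lambda_z\}$. Pairs with neither index in $\mathcal B$ contribute at most $Cm^{1.7}$, by (7). Since $m^{0.1}\ge10$, every $z\in\mathcal B$ has $q_z\le2\rho_z$. Hence $\sum_{\mathcal B}\Delta_z\le\sum_{\mathcal B}\lambda_z\le Cm^{0.9}M$. Each remaining pair contributes at most $\Delta_z\Delta_w/M^2$, for a total of at most $Cm^{1.9}$.

**Step 4: Estimated centers and scales.** Write $(\Pi u)_z=\sum_\omega\Pi_{z\omega}u_\omega$, where $\omega=(w,i)$ and $\Pi_{z\omega}\in\mathbb R^3$. Then
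$$|\Pi_{z\omega}|^2\le q_z\sigma_z\cdot\sigma_w/q_w\le q_z\sigma_z/M.$$
Set
$$\bar\nu=\Pi N^{(2)},\qquad T_z^2=M\Big(\sum_\omega|\Pi_{z\omega}|^2N^{(2)}_\omega+q_z\sigma_z\Big).$$
These are unbiased for $\nu$ and $\tau_z^2$. Let $\xi_z$ be the quantity $\xi$ of Lemma 14 for $(\bar v,T,v,\tau)=(\bar\nu_z,T_z,\nu_z,\tau_z)$. We claim that
$$\Pr(\xi_z>x)\le Ce^{-cMx}\qquad(x\ge2).\tag{9}$$

We use Bernstein's inequality for weighted sums of independent Poisson variables. If the sum has variance at most $\mathsf v$ and weights bounded by $\mathsf b$, a deviation of size $y$ has probability at most $2\exp(-y^2/(2\mathsf v+2\mathsf by/3))$.

Each coordinate of $\bar\nu_z$ has $\mathsf v=\tau_z^2/M$ and $\mathsf b=\tau_z/M$. This bounds the event $|\bar\nu_z-\nu_z|>x\tau_z$ as required.

For $T_z^2$, take $\mathsf b=q_z\sigma_z\le\tau_z^2/M$ and $\mathsf v=\mathsf b\tau_z^2$. This gives $\Pr(T_z>x\tau_z)\le2e^{-cMx^2}$. Finally, $T_z^2\ge M\mathsf b$ always. So $T_z<\tau_z/x$ is possible only if $\tau_z^2/\mathsf b>Mx^2$. It then has probability at most $2e^{-c\tau_z^2/\mathsf b}\le2e^{-cMx^2}$. This proves (9).

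Let $D=\lfloor c_0M\rfloor$ for a small absolute constant $c_0$. Let $g_z$ be the polynomial of Lemma 14 for $(\bar\nu_z,T_z,D)$. Let $\Theta_z=(2\xi_z)^{CD}$ be the factor in part (ii) of that lemma. Sum (9) over the events $j<\xi_z\le j+1$, using $2j+2\le e^j$ for $j\ge2$. For every sufficiently small $c_0$, this gives
$$\mathbb E[\Theta_z^2\mathbf 1\{\xi_z>2\}]\le Ce^{-cM},\qquad\mathbb E\Theta_z^2\le C^D,\tag{10}$$
with constants independent of $c_0$.

**Step 5: The estimator and its bias.** Define the polynomial
$$\Phi(u)=\sum_z\big[g_z((\Pi u)_z)-\nabla G(\hat\nu_z)\cdot(\Pi u)_z\big].$$
Obtain $\hat\Phi$ by expanding $\Phi$ in monomials and replacing each power $u_\omega^j$ by the $j$th falling factorial of $N^{(3)}_\omega$. Our estimator is
$$\hat F=\sum_z\nabla G(\hat\nu_z)\cdot N^{(3)}_z+\hat\Phi.$$
Since $\Pi\nu=\nu$, its mean given $N^{(2)}$ is $\sum_zg_z(\nu_z)$. Lemma 14, (8) and (10) give
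$$\mathbb E\Big|\sum_zg_z(\nu_z)-F\Big|\le C(D^{-2}+e^{-cM})\sum_z\Delta_z\le\frac{Cm}{c_0^2M}.\tag{11}$$

**Step 6: Variance.** By Lemma 13, the first term of $\hat F$ has variance at most $4\beta n+Cm$.

The falling-factorial substitution sends $(u_\omega-\nu_\omega)^j$ to the $j$th monic Charlier polynomial. These polynomials are orthogonal under the Poisson law, with squared norms $j!\,\nu_\omega^j$. Expanding $\Phi$ at $\nu$ therefore gives
$$\operatorname{Var}(\hat\Phi\mid N^{(2)})=\sum_{d=1}^{D+1}\mathcal V_d,\qquad\mathcal V_d=\frac1{d!}\sum_{\omega_1,\dots,\omega_d}\big(\partial_{\omega_1}\cdots\partial_{\omega_d}\Phi(\nu)\big)^2\nu_{\omega_1}\cdots\nu_{\omega_d}.$$
Apply Cauchy's estimates to Lemma 14(ii) on a polydisc of radius $\tau_z/\sqrt3$. They yield
$$|\nabla g_z(\nu_z)-\nabla G(\nu_z)|\le\frac{3\Theta_z\Delta_z}{\tau_z},\qquad\|\nabla^dg_z(\nu_z)\|_F\le\frac{d!\,3^d\Theta_z\Delta_z}{\tau_z^d}\quad(d\ge2).$$
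For $d\ge2$, the chain rule and $\|\Gamma_{zw}\|\le\tau_z\tau_w/M$ give
$$\mathcal V_d=\frac1{d!}\sum_{z,w}\big\langle\nabla^dg_z(\nu_z),\Gamma_{zw}^{\otimes d}\nabla^dg_w(\nu_w)\big\rangle\le\frac{d!\,9^d}{M^{d-2}}\sum_{z,w}\Theta_z\Theta_w\frac{\|\Gamma_{zw}\|^2}{\lambda_z\lambda_w}.$$
Since $d\le D+1\le M$, we have $d!\le M^d$. By (8), (10) and Cauchy–Schwarz,
$$\sum_{d\ge2}\mathbb E\mathcal V_d\le C^DM^2m^{1.9}.$$

For $d=1$, put $y_z=\nabla g_z(\nu_z)-\nabla G(\hat\nu_z)$. Then
$$\mathcal V_1=\Big|\Sigma^{1/2}\sum_zA_z^\top y_z\Big|^2\le\|\Sigma\|\sum_zq_z|y_z|^2.$$
By (6), $q_z(\Delta_z/\tau_z)^2\le5\Delta_z+\rho_z$. By (6) and Lemma 13,
$$q_z|\nabla G(\nu_z)-\nabla G(\hat\nu_z)|^2\le C(h_z^2+\rho_z).$$
With (7), (8) and (10), these give $\mathbb E\mathcal V_1\le C^DMm^{3/2}$.

**Step 7: Conclusion.** Fix $c_0$ so small that the factors $C^D$ in Step 6 are at most $m^{0.05}$. The expected conditional variance of $\hat\Phi$ is then at most $CM^2m^{1.95}\le Cm^2/M^2$. Together with (11), this gives
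$$\mathbb E|\hat F-F|\le C\big(m/M+\sqrt{\beta n}\big).$$
Apply Markov's inequality, and add the three failure probabilities from Steps 1 and 2. With probability at least $3/4$,
$$\Big|\frac{\hat F}{\beta n}-\theta(P)\Big|\le C\Big(\frac m{\beta n\log m}+\frac1{\sqrt{\beta n}}\Big).$$
The estimator uses $O(n)$ samples, and the theorem follows. □
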